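# Counting the Hyperplanes That Polyhedral Conformal Sets Need

Claude

*Autonomous unpublished manuscript*

## Abstract

Polyhedral conformal sets give robust optimization an uncertainty set with finite-sample coverage and a linear description. Their hyperplanes can be learned from data, but the number $K$ of hyperplanes is fixed in advance, and existing guarantees do not say what this restriction costs. We determine the cost in high dimension. For Gaussian residuals in $\mathbb R^d$, as $d$ and $K/d$ grow, the smallest valid polyhedron exceeds the optimal ellipsoid in volume radius by the factor $(1+o(1))\sqrt{\log K/\log(K/d)}$. The same factor applies to every elliptical law, up to a vanishing shift of the coverage level, and random hyperplanes attain it. In an isotropic allocation problem with signal-to-noise ratio $\tau^2>1$, the threshold for certifying a constant fraction of the attainable gain is $d^{\tau^2/(\tau^2-1)}$ hyperplanes. The lower bounds rest on a new dimension-free inequality. If a polyhedron with $K$ facets has Gaussian measure bounded below, then its dilate by a fixed $t<1$ has measure at least $\exp(-K^{1-t^2}\operatorname{polylog}K)$. The exponent $1-t^2$ is optimal.

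## 1 Introduction

Robust optimization (RO) evaluates a decision by its worst outcome in an uncertainty set (Ben-Tal et al., 2009). The set must contain the true outcome with high probability, and any further enlargement can only raise the worst-case loss. Conformal prediction meets the first requirement without distributional assumptions (Vovk et al., 2005), but leaves the shape of the set to the user.

Chen, Zhou and Zhu (2026) propose to learn this shape as an intersection of $K$ halfspaces in the space of residuals, and then to recalibrate it on fresh data. They bound the suboptimality of the result relative to the best polyhedron in the same family. They also observe that taking $K=4d$ restrains the growth of volume with the outcome dimension $d$. This raises a question about the family itself: *how large must $K$ be before the best valid polyhedron competes with the best valid set?*

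Existing approximation results do not settle this. A valid polyhedron need not contain the optimal set or be close to it. It may cut deeply into that set in many directions, provided that the cuts together remove little probability. Since the cuts can overlap arbitrarily, a union bound does not describe which polyhedra are valid.

In this paper, we answer the question for elliptical residuals, with the sharp constant. The answer is governed by

$$
\rho=\rho(K,d):=\sqrt{\frac{\log K}{\log (K/d)}}. \tag{1}
$$

A conformal set built from $K$ random hyperplanes fits inside the conformal ball enlarged by about $\rho$. We prove that no choice of hyperplanes achieves an asymptotically smaller volume radius. For Gaussian residuals, $d^2$ hyperplanes therefore lose a factor $\sqrt2$, and coming within $10\%$ of the optimum takes about $d^{5.76}$. We then derive a lower bound on the robust loss for general Lipschitz objectives, and show that it is attained in an isotropic linear problem. The main tool is an inequality stating that, up to logarithmic factors in the exponent, no polyhedron with $K$ facets loses Gaussian measure under contraction faster than an orthant.

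**Related work.** Conformal sets for RO have been built from ellipsoids (Johnstone and Cox, 2021), convex neural scores (Yeh et al., 2024) and polyhedra (Chen et al., 2026). The closest geometric results are volume bounds for polytopes that contain a ball (Carl and Pajor, 1988; Gluskin, 1989), and bounds on the rate at which the Gaussian measure of a polyhedron changes under dilation (De et al., 2023; Vijaykumar, 2026). The former require containment, which coverage does not provide. The latter control only contractions by $1-O(1/\log K)$, whereas our question concerns contraction by a constant factor or more. Appendix A gives a fuller comparison and credits the ideas that we borrow.

## 2 Problem Setup and Preliminaries

Let $\hat f$ be a fixed predictor of an outcome $Y\in\mathbb R^d$ from features $X$, and let $\epsilon=Y-\hat f(X)$ be the residual. Chen et al. (2026) use the nonconformity score $\max_{k\le K}(w_k^\top\epsilon+b_k)$. However its parameters and threshold are chosen, the prediction set has the form

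$$
\mathcal C(x)=\hat f(x)+P,\qquad P\in\mathcal P_K,
$$

where $\mathcal P_K$ is the class of intersections of at most $K$ closed halfspaces. We allow unbounded polyhedra.

Fix a miscoverage level $\alpha\in(0,1/2)$, and call a set $P$ *valid* if $\mathbb P\{\epsilon\in P\}\ge1-\alpha$. Write $|\cdot|$ for the Euclidean norm and $B$ for its closed unit ball. Given a decision set $\mathcal Z$ and a loss $g$, we measure $P$ by its volume radius and its average robust loss:

$$
\operatorname{vrad}(P)=\left(\frac{\operatorname{vol}P}{\operatorname{vol}B}\right)^{1/d},
\qquad
\mathcal L(P)=\mathbb E\,\inf_{z\in\mathcal Z}\ \sup_{u\in\hat f(X)+P}g(z,u).
$$

Our goal is to find how small these quantities can be over valid $P\in\mathcal P_K$.

Unless stated otherwise, asymptotic statements refer to $d\to\infty$ and $K/d\to\infty$. Let $q(p)=\inf\{r:\mathbb P\{|\epsilon|\le r\}\ge p\}$, so that $q(1-\alpha)B$ is the smallest valid centered ball. Put

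$$
\zeta=\frac1{\log d},\qquad q_-=q(1-\alpha-\zeta),\qquad q_+=q(1-\alpha+\zeta).
$$

Our construction is distribution-free. The converse uses the following assumption, which covers every elliptical law after an affine change of coordinates.

**Assumption 1 (Spherical residuals).** The residual is distributed as $\xi U$, where $U$ is uniform on the unit sphere and $\xi\ge0$ is independent of $U$. The law of $\xi$ is arbitrary and may depend on $d$.

### 2.1 Preliminaries: Gaussian Inequalities

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, and let $G\sim\gamma$. The letters $c$ and $C$ denote positive absolute constants, and "symmetric" means symmetric about the origin. Let $\Phi$ be the standard normal distribution function and $\Psi(a)=2(1-\Phi(a))$. For $a\ge0$,

$$
\frac{c\,e^{-a^2/2}}{1+a}\le\Psi(a)\le e^{-a^2/2}. \tag{2}
$$

Since $\operatorname{Var}|G|^2=2d$, we also have

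$$
\mathbb E\bigl||G|-\sqrt d\bigr|\le\sqrt2 . \tag{3}
$$

We use four known facts.

**(F1) Correlation.** If $A_1,A_2$ are symmetric convex sets, then $\gamma(A_1\cap A_2)\ge\gamma(A_1)\gamma(A_2)$ (Royen, 2014). The same holds for all convex sets with $\int_{A_1}x\,d\gamma=\int_{A_2}x\,d\gamma=0$ (Nakamura and Tsuji, 2025, Theorem 1.1).

**(F2) Translation and scaling.** If $A\subseteq\mathbb R^d$ is symmetric and convex, $x\in\mathbb R^d$ and $0<\lambda\le1$, then
$$
e^{-|x|^2/2}\gamma(A)\le\gamma(A+x)\le\gamma(A),\qquad \gamma(\lambda A)\ge\lambda^d\gamma(A).
$$
The upper bound is due to Anderson (1955). The lower bounds follow by a change of variables.

**(F3) Concentration.** If $h$ is $1$-Lipschitz and $u\ge0$, then $\mathbb P\{h(G)\le\mathbb Eh(G)-u\}\le e^{-u^2/2}$ (Ledoux, 2001). Hence $\gamma(A)\ge e^{-\Lambda}$ implies $\mathbb E\operatorname{dist}(G,A)\le\sqrt{2\Lambda}$.

**(F4) Log-concavity.** If $A$ is convex, then $x\mapsto\gamma(A-x)$ is log-concave (Prékopa, 1973).

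## 3 Conformal Calibration with Random Hyperplanes

We first describe a benchmark that uses no learning data. Its analysis follows standard lines, and Section 4 shows that it is optimal to first order.

**Step 1: Drawing the hyperplanes.** Draw $w_1,\dots,w_K$ independently from $\gamma$, independently of the data. Define $s_W(e)=\max_{k\le K}w_k^\top e$.

**Step 2: Calibrating the radius.** Given calibration residuals $\epsilon_1,\dots,\epsilon_m$, let $R$ be the $\lceil(m+1)(1-\alpha)\rceil$-th smallest of the scores $s_W(\epsilon_j)$. Return $\hat P=\{e:s_W(e)\le R\}$.

Under exchangeability, $\hat f(x)+\hat P$ has the usual marginal coverage of at least $1-\alpha$. To describe its size, let $\hat q_+$ be the radius of the conformal ball at miscoverage level $\alpha-\zeta$. This is the $\lceil(m+1)(1-\alpha+\zeta)\rceil$-th smallest of the norms $|\epsilon_j|$, and we assume that this rank is at most $m$.

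**Proposition 1 (Distribution-free upper bound).** *There is a number $\bar\rho=(1+o(1))\rho$, depending only on $K$ and $d$, for which the following hold when $d$ and $K/d$ are large enough.*

*(i) For every calibration set, $\hat P\subseteq\bar\rho\,\hat q_+B$ with probability at least $1-\zeta-2e^{-d}$ over the hyperplanes.*

*(ii) For every residual law, some valid $P\in\mathcal P_K$ satisfies $P\subseteq\bar\rho\,q_+B$.*

The proof is in Appendix B, and it explains the two logarithms in (1). A typical unit vector has score about $\sqrt{2\log K}$, which sets the conformal radius. An adversary who sees the hyperplanes can lower the score of a unit vector, but not below about $\sqrt{2\log(K/d)}$. Because the conclusion is an inclusion, it bounds the robust loss for every objective.

## 4 Theoretical Analysis

This section establishes (i) a dilation inequality for polyhedra, (ii) the optimal size of a valid polyhedron, and (iii) the consequences for robust decisions. All proofs are in Appendix C.

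### 4.1 Gaussian Measure of a Contracted Polyhedron

To show that a valid polyhedron is large, we show that it retains substantial Gaussian measure after contraction. We begin with intersections of slabs.

**Lemma 1 (Symmetric polyhedra).** *Let $S=\{x:|v_k^\top x|\le1\text{ for all }k\le K\}$, and suppose that $\gamma(S)\ge e^{-M}$ with $M\ge1$. For all $t,\delta\in(0,1)$ and $a>0$, with $s=\sqrt{1-t^2}$,*

$$
-\log\gamma(tS)\le 4M+\frac{3M}{\Psi(sa)}\log\frac{K+1}{\delta t}-K\log\bigl(1-\Psi((1-\delta)ta)\bigr). \tag{4}
$$

The idea is to examine the constraints of $tS$ that $G$ violates. If their normals pointed in many independent directions, an independent perturbation would push $tG$ out of $S$ too often. So, with non-negligible probability, these normals all lie near the span of a few of them. There are few such spans, and we can afford to fix one. The constraints near that span and those far from it are then handled separately.

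Learned polyhedra need not be symmetric. The next lemma reduces the general case to the symmetric one without any rescaling, which would alter the exponent.

**Lemma 2 (Symmetrization).** *Let $P$ be a closed convex set with $\gamma(P)\ge e^{-L}$, where $L\ge1$. There is a point $x_0$ with $|x_0|^2\le2L$ such that*
$$
\gamma\bigl((P-x_0)\cap(x_0-P)\bigr)\ge e^{-4L}.
$$

Combining the lemmas and optimizing over $a$ gives our main inequality.

**Theorem 1 (Dilation inequality).** *Let $L\ge1$, $\ell=\log(eK)$ and $\eta=L\ell^{3/2}/K$. Let $t\in(0,1)$ satisfy $\eta^{t^2}\le1/e$. In every dimension, every $P\in\mathcal P_K$ with $\gamma(P)\ge e^{-L}$ satisfies*

$$
-\log\gamma(tP)\le CK\eta^{t^2}=C\,K^{1-t^2}L^{t^2}\ell^{3t^2/2}. \tag{5}
$$

*Conversely, the orthant $P=(-\infty,u]^K$ with $\gamma(P)=e^{-L}$ satisfies*
$$
-\log\gamma(tP)\ge c\,K^{1-t^2}L^{t^2}\ell^{-1/2}.
$$

In probabilistic terms, (5) bounds the lower tail of the maximum of $K$ centered Gaussian variables, with no condition on their variances or correlations. If the maximum is at most $u$ with probability $1/2$, then for fixed $t$ it is at most $tu$ with probability at least $\exp(-K^{1-t^2+o(1)})$. Independent variables attain this rate.

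### 4.2 Optimal Size of a Valid Polyhedral Set

A set of Gaussian measure $e^{-o(d)}$ has volume radius at least $(1-o(1))\sqrt d$. By Theorem 1, a polyhedron of constant measure still has this property after contraction, until $K^{1-t^2}$ approaches $d$. The solution of $K^{1-t^2}=d$ is $t=1/\rho$.

**Theorem 2 (Lower bound for every valid polyhedron).** *Under Assumption 1, every valid $P\in\mathcal P_K$ satisfies*

$$
\operatorname{vrad}(P)\ge(1-o(1))\,\rho\,q_-,
\qquad
\mathbb E\operatorname{dist}(\rho\,q_-U,\,P)\le o(1)\,\rho\,q_- , \tag{6}
$$

*where the $o(1)$ terms depend only on $K$ and $d$. Consequently,*

$$
(1-o(1))\,\rho\,q_-\ \le\ \inf_{P\in\mathcal P_K\text{ valid}}\operatorname{vrad}(P)\ \le\ (1+o(1))\,\rho\,q_+ .
$$

The second inequality in (6) says that a valid polyhedron comes close to most points of the sphere of radius $\rho q_-$. For Gaussian residuals the two quantiles are asymptotically equal, and we can solve for $K$.

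**Corollary 1 (Number of hyperplanes).** *Let $\epsilon$ be Gaussian with nonsingular covariance, and let $E^\star$ be the valid set of least volume, which is an ellipsoid. Then*

$$
\inf_{P\in\mathcal P_K\text{ valid}}\left(\frac{\operatorname{vol}P}{\operatorname{vol}E^\star}\right)^{1/d}=(1+o(1))\sqrt{\frac{\log K}{\log(K/d)}} .
$$

*For fixed $\lambda>1$, the least $K$ for which the left side is at most $\lambda$ equals $d^{\lambda^2/(\lambda^2-1)+o(1)}$.*

In particular, the ratio is unbounded under any rule $K=O(d)$.

**Remark 1 (Learned sets).** Theorem 2 holds for all valid polyhedra simultaneously, so it applies to any learning algorithm and any amount of learning data. Suppose a learned score is recalibrated on $m$ fresh i.i.d. observations. By the Dvoretzky–Kiefer–Wolfowitz inequality, the realized coverage is at least $1-\alpha-\zeta$ with probability at least $1-2e^{-2m\zeta^2}$. On this event, (6) holds with $\alpha+\zeta$ in place of $\alpha$.

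### 4.3 Robust Loss of the Prescribed Decision

A large set need not lead to a poor decision, since its excess volume might lie in harmless directions. The distance bound in (6) limits this possibility.

**Corollary 2 (General objectives).** *Suppose that Assumption 1 holds and that $g(z,\cdot)$ is $1$-Lipschitz for every $z$. Let $U$ be uniform on the unit sphere, with arbitrary dependence on $X$. Whenever the expectations exist, every valid $P\in\mathcal P_K$ satisfies*

$$
\mathcal L(P)\ge\mathbb E\,\inf_{z\in\mathcal Z}g\bigl(z,\hat f(X)+\rho\,q_-U\bigr)-o(1)\,\rho\,q_- .
$$

The decision maker thus pays for a residual that is enlarged by $\rho$ and coupled adversarially with the forecast. This bound is attained in the allocation problem

$$
\mathcal Z=B,\qquad g(z,u)=z^\top u,\qquad \epsilon\sim N(0,I_d),\qquad \hat f(X)\sim N(0,\tau^2I_d), \tag{7}
$$

where $\tau>1$ is fixed. The decision $z=0$ has zero loss, so $\Gamma(P)=-\mathcal L(P)$ is the average gain that $P$ certifies. Let $\Gamma_K(d)$ be its supremum over valid $P\in\mathcal P_K$, and let $\Gamma^\star(d)$ be its supremum over all valid closed convex sets.

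**Theorem 3 (Threshold for certified gain).** *In problem (7), let $\beta_\tau=\tau^2/(\tau^2-1)$, and let $K=\lceil d^\beta\rceil$ for a fixed $\beta>0$. As $d\to\infty$:*

*(i) $\Gamma^\star(d)=(\tau-1)\sqrt d+O(1)$.*

*(ii) If $\beta>\beta_\tau$, then $\Gamma_K(d)=\Bigl(\tau-\sqrt{\beta/(\beta-1)}+o(1)\Bigr)\sqrt d$, and the leading constant is positive.*

*(iii) If $\beta\le\beta_\tau$, then $\Gamma_K(d)=d^{\beta/(2\beta_\tau)+o(1)}$.*

For example, a predictor that explains $60\%$ of the outcome variance has $\tau^2=3/2$ and $\beta_\tau=3$. The best convex set certifies a gain of order $d^{1/2}$, while the best set with $4d$ hyperplanes certifies only $d^{1/6+o(1)}$. Above the threshold, the proof shows that random hyperplanes are already optimal to first order.

## 5 Conclusion and Discussion

We showed that restricting a conformal set to $K$ hyperplanes enlarges it by the factor $\sqrt{\log K/\log(K/d)}$ under elliptical residuals, and that this factor also determines the robust loss in an isotropic decision problem. This approximation error adds to the learning and calibration errors bounded by Chen et al. (2026), and more data cannot reduce it.

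The results have several limitations. The error terms vanish only at logarithmic rates, so we make no claim about small $d$. Corollary 2 is informative only when the loss varies on the scale of the residual norm. Learning can still be valuable when decisions involve few directions or when residuals are far from elliptical. We also count hyperplanes in the residual space itself. With auxiliary variables, $O(d\log(1/\delta))$ inequalities approximate a ball to relative accuracy $\delta$ (Ben-Tal and Nemirovski, 2001), so our bounds give a reason to study lifted polyhedral scores. Finally, we have not determined the optimal power of $\log K$ in Theorem 1.

## Appendix A: Extended Related Work

A symmetric polytope with $K$ facets that contains $rB$ has volume radius at least $cr\sqrt{d/\log(1+K/d)}$ (Carl and Pajor, 1988; Gluskin, 1989). Gaussian coverage guarantees only $r\ge\Phi^{-1}(1-\alpha)$, for which this bound is weaker than the trivial bound of about $\sqrt d$. Theorem 2 shows that a valid polyhedron behaves as though $r$ were of order $\sqrt{\log K}$, and it identifies the constant. The constant is essential here, because $\rho$ is bounded when $K=d^\beta$ with $\beta>1$.

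De et al. (2023) prove that $2^{\Theta(\sqrt d)}$ halfspaces are necessary and sufficient to approximate the ball of measure $1/2$ to small constant error in Gaussian measure. Building on Nazarov's surface-area argument, they bound the derivative of the measure of a polytope under dilation by $O(\log K)$. Vijaykumar (2026) proves a scale-free density bound for Gaussian maxima. For $K\ge3$ and polyhedra with the origin in their interior, it integrates to $\gamma(tP)\ge\gamma(P)-4\log K\log(1/t)$. This becomes vacuous once $1-t$ exceeds a constant multiple of $1/\log K$. Theorem 1 covers every fixed $t$, and also values of $t$ that tend to zero.

Much of the small-ball literature bounds $\gamma(tP)$ from above. Latała and Oleszkiewicz (1999) show that, among symmetric convex sets, slabs lose measure most slowly under contraction. Klartag and Vershynin (2007) record the behavior of the cube, and Paouris et al. (2022) prove upper bounds of that form for norms in suitable positions. Lopes and Yao (2022) give upper bounds under conditions on correlations. Mourtada (2026) obtains two-sided estimates for symmetric convex bodies, expressed through covering numbers and local widths. Theorem 1 is a lower bound that depends only on the initial measure and the number of facets, and it does not require symmetry.

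Several ingredients of our proofs come from earlier work:

- Random facets are a standard construction (Nazarov, 2003), and related one-sided embeddings appear in Indyk (2003). The union bound over vertices in Proposition 1 is familiar from scenario optimization (Calafiore and Campi, 2006).
- Ding et al. (2015) split a Gaussian field into independent copies to study its near-maxima. Hartigan (2014) bounds Gaussian maxima through successive conditional variances.
- Encoding a sample by a short, greedily chosen set and then counting those sets follows Kleitman and Winston (1982).
- Centering by a tilt before applying a centered correlation inequality also appears in Mulgund (2026).

## Appendix B: Proofs in Section 3

### B.1 Proof of Proposition 1

For large $K/d$, define $a>0$, $A$ and $\bar\rho$ by

$$
1-\Phi(a)=\frac{4d}{K}\log\frac{eK}{d},\qquad A=\sqrt{2\log(K/\zeta^2)},\qquad\bar\rho=\frac Aa .
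$$

By (2), $a=(1+o(1))\sqrt{2\log(K/d)}$. Since $K\ge d$, we have $A=(1+o(1))\sqrt{2\log K}$. Hence $\bar\rho=(1+o(1))\rho$.

**A uniform lower bound on the score.** Let $Q=\{x:s_W(x)\le a\}$. Almost surely any $d$ of the $w_k$ are linearly independent, so $Q$ contains no line. If $Q\not\subseteq B$, then $Q$ has a vertex of norm greater than $1$, or its recession cone has an extreme ray.

A vertex solves $w_k^\top x=a$ for some $d$ indices. Condition on the corresponding vectors. If the solution has norm greater than $1$, it satisfies the remaining constraints with probability at most $\Phi(a)^{K-d}$.

An extreme ray is one of the two directions orthogonal to some $d-1$ of the vectors. Each such direction has nonpositive inner product with all the remaining vectors with probability $2^{-(K-d+1)}$.

Since $K\ge2d$ and $\Phi(a)\ge1/2$, a union bound gives

$$
\begin{aligned}
\mathbb P\{Q\not\subseteq B\}
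&\le\binom Kd\Phi(a)^{K-d}+\binom K{d-1}2^{-(K-d)}\\
&\le2\left(\frac{eK}d\right)^d\exp\left(-\frac K2(1-\Phi(a))\right)
=2\left(\frac{eK}{d}\right)^{-d}\le2e^{-d}.
\end{aligned}
$$

When $Q\subseteq B$, positive homogeneity gives

$$
s_W(x)\ge a|x|\qquad\text{for all }x\in\mathbb R^d. \tag{8}
$$

**An upper bound for most residuals.** For each fixed $x$, we have $\mathbb P\{s_W(x)>A|x|\}\le Ke^{-A^2/2}=\zeta^2$. Let $\nu$ be a fixed probability measure on $\mathbb R^d$. By Fubini's theorem and Markov's inequality, with probability at least $1-\zeta$,

$$
\nu\{x:s_W(x)>A|x|\}\le\zeta. \tag{9}
$$

**Combining the bounds.** For (i), let $\nu$ be the empirical measure of the calibration residuals. Under (9), the number of scores that are at most $A\hat q_+$ is at least

$$
\lceil(m+1)(1-\alpha+\zeta)\rceil-\lfloor\zeta m\rfloor\ge\lceil(m+1)(1-\alpha)\rceil .
$$

Thus $R\le A\hat q_+$, and (8) gives $\hat P\subseteq\bar\rho\,\hat q_+B$.

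For (ii), let $\nu$ be the law of $\epsilon$, and fix hyperplanes satisfying (8) and (9). The set $\{x:s_W(x)\le Aq_+\}$ is valid by (9), and it lies in $\bar\rho\,q_+B$ by (8). ∎

## Appendix C: Proofs in Section 4

### C.1 Proof of Lemma 1

**Two independent samples.** Let $G,G'$ be independent standard Gaussian vectors. The sets $\{(y,y'):ty+sy'\in S\}$ and $\{(y,y'):ty-sy'\in S\}$ are symmetric and convex in $\mathbb R^{2d}$, and each has Gaussian measure $\gamma(S)$. By (F1), with probability at least $e^{-2M}$,

$$
t|v_k^\top G|+s|v_k^\top G'|\le1=t^2+s^2\qquad\text{for all }k.
$$

On this event,

$$
|v_k^\top G'|\le s\quad\text{for every }k\text{ with }|v_k^\top G|>t. \tag{10}
$$

**Greedy selection of violated constraints.** For $J\subseteq\{1,\dots,K\}$, let $E_J=\operatorname{span}\{v_k:k\in J\}$. Call an index $k$ *far from $J$* if $\operatorname{dist}(v_k,E_J)>1/a$, and *near $J$* otherwise.

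Given $y\in\mathbb R^d$, start with $J=\emptyset$. While some index $k$ is far from $J$ and has $|v_k^\top y|>t$, add the smallest such index to $J$. Let $J(y)$ be the final set. By the stopping rule,

$$
|v_k^\top y|\le t\qquad\text{for every }k\text{ far from }J(y). \tag{11}
$$

Condition on $G$, and list $J(G)$ in order of selection as $k_1,k_2,\dots$. Given $v_{k_1}^\top G',\dots,v_{k_{i-1}}^\top G'$, the variable $v_{k_i}^\top G'$ is Gaussian with standard deviation greater than $1/a$. Whatever its conditional mean, it lies in $[-s,s]$ with probability at most $1-\Psi(sa)$.

Put $j=\lceil3M/\Psi(sa)\rceil$. If $J(G)$ has at least $j$ elements, then (10) has conditional probability at most $(1-\Psi(sa))^j\le e^{-3M}$. Since $M\ge1$, it follows that

$$
\mathbb P\{\#J(G)\le j-1\}\ge e^{-2M}-e^{-3M}\ge e^{-3M}.
$$

There are at most $(K+1)^{j-1}$ index sets with at most $j-1$ elements. Hence one such set $J$, fixed from now on, satisfies

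$$
\mathbb P\{J(G)=J\}\ge e^{-3M}(K+1)^{-(j-1)} .
$$

**The far constraints.** Write $tS=A_{\rm far}\cap A_{\rm near}$, where the two sets impose $|v_k^\top y|\le t$ for the indices far from $J$ and near $J$, respectively. By (11), $J(y)=J$ implies $y\in A_{\rm far}$. Therefore

$$
\gamma(A_{\rm far})\ge e^{-3M}(K+1)^{-(j-1)}. \tag{12}
$$

**The near constraints.** Let $G_1$ and $G_2$ be the projections of $G$ onto $E_J$ and $E_J^\perp$, which are independent. We have $G\in A_{\rm near}$ whenever

$$
G_1\in\delta tS\qquad\text{and}\qquad|v_k^\top G_2|\le(1-\delta)t\ \text{ for all }k\text{ near }J .
$$

We first bound the probability that $G_1\in\delta tS$. Let $\sigma=\dim E_J\le j-1$. The function $y\mapsto\mathbb P\{G_1+y\in S\}$ is even and, by Prékopa's theorem, log-concave. It is therefore largest at $y=0$, and averaging over $y=G_2$ gives $\mathbb P\{G_1\in S\}\ge\gamma(S)$. The scaling bound in (F2), applied within $E_J$, now yields

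$$
\mathbb P\{G_1\in\delta tS\}\ge(\delta t)^\sigma\,\mathbb P\{G_1\in S\}\ge(\delta t)^{j-1}e^{-M}.
$$

For $k$ near $J$, the centered Gaussian variable $v_k^\top G_2$ has standard deviation at most $1/a$. Its constraint thus holds with probability at least $1-\Psi((1-\delta)ta)$. Applying (F1) repeatedly to these slabs gives

$$
\gamma(A_{\rm near})\ge e^{-M}(\delta t)^{j-1}\bigl(1-\Psi((1-\delta)ta)\bigr)^K. \tag{13}
$$

**Combining the two groups.** Both sets are symmetric and convex, so $\gamma(tS)\ge\gamma(A_{\rm far})\gamma(A_{\rm near})$ by (F1). Multiplying (12) and (13), and using $j-1\le3M/\Psi(sa)$, proves (4). ∎

### C.2 Proof of Lemma 2

Let $r=\sqrt{2L}$, and let $\varphi$ be the density of $\gamma$. For $x\in rB$, define

$$
P_x=P\cap\{y:x^\top y\le r^2\},\qquad H(x)=\int_{P_x}(y-x)\,\varphi(y-x)\,dy .
$$

The extra constraint removes Gaussian measure at most $1-\Phi(r)\le e^{-L}/2$. Hence $\gamma(P_x)\ge e^{-L}/2$.

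The map $H$ is continuous by dominated convergence, because $\{y:x^\top y=r^2\}$ is a null set for every $x$. If $|x|=r$, then $x^\top(y-x)\le0$ on $P_x$, so $x^\top H(x)\le0$.

Suppose that $H$ had no zero. By Brouwer's theorem, the map $x\mapsto rH(x)/|H(x)|$ would have a fixed point in $rB$. That point would satisfy $|x|=r$ and $x^\top H(x)>0$, a contradiction. So $H(x_0)=0$ for some $x_0\in rB$.

Put $A=P_{x_0}-x_0$. The equation $H(x_0)=0$ says that $\int_Ay\,d\gamma=0$. It also says that $x_0$ is a critical point of the smooth positive function

$$
\psi(x)=\gamma(P_{x_0}-x)=\int_{P_{x_0}}\varphi(y-x)\,dy .
$$

By (F4), $x_0$ maximizes $\psi$, so $\gamma(A)=\psi(x_0)\ge\psi(0)\ge e^{-L}/2$. The centered form of (F1) now gives

$$
\gamma\bigl((P-x_0)\cap(x_0-P)\bigr)\ge\gamma\bigl(A\cap(-A)\bigr)\ge\tfrac14e^{-2L}\ge e^{-4L}.\qquad∎
$$

### C.3 Proof of Theorem 1

**Reduction to slabs.** Take $x_0$ from Lemma 2, and let $S=(P-x_0)\cap(x_0-P)$. This is an intersection of at most $K$ symmetric slabs, each of positive width because $\gamma(S)>0$. After padding with zero vectors if necessary, Lemma 1 applies with $M=4L$. Since $tP\supseteq tS+tx_0$, (F2) gives

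$$
-\log\gamma(tP)\le L-\log\gamma(tS).
$$

**Choice of parameters.** Set $a=\sqrt{2\log(1/\eta)}$ and $\delta=1/(2\ell)\le1/2$. The hypothesis $\eta^{t^2}\le1/e$ and the bound $\eta\ge1/K$ imply

$$
\sqrt2\le ta\le a\le\sqrt{2\ell},\qquad t\ge\ell^{-1/2}.
$$

We show that each term of (4) is $O(K\eta^{t^2})$.

For the first term and the additional $L$, note that $L+4M=17L\le17K\eta\le17K\eta^{t^2}$.

For the second term, (2) gives $1/\Psi(sa)\le C\sqrt\ell\,\eta^{-s^2}$. Also $\log\frac{K+1}{\delta t}\le\log(4K\ell^{3/2})\le3\ell$. The term is therefore at most

$$
CL\ell^{3/2}\eta^{-s^2}=CK\eta^{1-s^2}=CK\eta^{t^2}.
$$

For the third term, let $h=(1-\delta)ta$. Then $h\ge1/\sqrt2$, so $\Psi(h)\le1/2$. Moreover,

$$
h^2/2\ge t^2a^2/2-\delta a^2\ge t^2a^2/2-1.
$$

Hence $-K\log(1-\Psi(h))\le2K\Psi(h)\le2eK\eta^{t^2}$. This proves (5).

**The orthant.** Here $\Phi(u)=e^{-L/K}$. Since $L/K\le\eta\le1/e$, we have $u>0$ and

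$$
e^{-u^2/2}\ge\Psi(u)=2(1-e^{-L/K})\ge L/K .
$$

In particular, $u\le\sqrt{2\ell}$. By (2),

$$
-\log\gamma(tP)=-K\log\Phi(tu)\ge\frac K2\Psi(tu)\ge cK(L/K)^{t^2}\ell^{-1/2}.\qquad∎
$$

### C.4 Proof of Theorem 2

**Reduction to Gaussian measure.** We have $0\in P$. Otherwise $P$ would lie in an open halfspace whose boundary passes through the origin, and its coverage would be at most $1/2$. Thus (6) is trivial if $q_-=0$, and we assume that $q_->0$.

Since $\mathbb P\{|\epsilon|<q_-\}\le1-\alpha-\zeta$, validity gives $\mathbb P\{\xi U\in P,\ \xi\ge q_-\}\ge\zeta$. As $P$ is convex and contains the origin, $\mathbb P\{q_-U\in P\}\ge\zeta$.

Let $P'=(\sqrt d/q_-)P$, and represent $G$ as $|G|U$ with independent factors. By the central limit theorem, for large $d$,

$$
\gamma(P')\ge\zeta\,\mathbb P\{|G|\le\sqrt d\}\ge\zeta/3=e^{-L},\qquad L:=\log(3\log d).
$$

**Choice of contraction.** We claim that there are $t\in(0,1]$ and $\Lambda$, depending only on $K$ and $d$, such that

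$$
t=\frac{1+o(1)}\rho,\qquad\Lambda=o(d),\qquad\gamma(tP')\ge e^{-\Lambda}. \tag{14}
$$

If $\log K\ge(\log d)^2$, then $1-1/\log d\le\rho^{-2}\le1$, and we take $t=1$ and $\Lambda=L$.

Otherwise, let $D=d/\log(K/d)$, and let $\eta$ be as in Theorem 1. Then $1\le K\eta=O((\log d)^4)$ and $D\ge d/(\log d)^2$. Hence $\eta<D/K\le1/e$ for large $d$ and $K/d$. Define $t\in(0,1)$ by $\eta^{t^2}=D/K$. Theorem 1 gives $\gamma(tP')\ge e^{-\Lambda}$ with $\Lambda=CD=o(d)$. Finally,

$$
t^2=\frac{\log(K/d)+\log\log(K/d)}{\log K-O(\log\log d)}=\frac{1+o(1)}{\rho^2}.
$$

This proves (14).

**Distance.** By (F3) and (3),

$$
\mathbb E\operatorname{dist}(\sqrt d\,U,tP')\le\sqrt{2\Lambda}+\sqrt2=o(\sqrt d).
$$

Multiplying by $q_-/(t\sqrt d)$ gives $\mathbb E\operatorname{dist}((q_-/t)U,P)\le o(1)\,q_-/t$. Since $1/t=(1+o(1))\rho$, the second inequality in (6) follows.

**Volume.** Let $r=\operatorname{vrad}(tP')$, which we may assume is finite. A centered ball has the largest Gaussian measure among sets of its volume, so $\gamma(rB)\ge e^{-\Lambda}$. By (3) and (F3),

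$$
\sqrt d-\sqrt2-r\le\mathbb E|G|-r\le\mathbb E\operatorname{dist}(G,rB)\le\sqrt{2\Lambda}.
$$

Therefore $r\ge(1-o(1))\sqrt d$, and $\operatorname{vrad}(P)=rq_-/(t\sqrt d)\ge(1-o(1))\rho\,q_-$.

The upper bound on the infimum is Proposition 1(ii). ∎

### C.5 Proof of Corollary 1

Volume ratios and the class $\mathcal P_K$ are invariant under invertible affine maps, so we may assume that $\epsilon\sim\gamma$. Then $E^\star=q(1-\alpha)B$. By (3) and Markov's inequality, each of $q_-$, $q(1-\alpha)$ and $q_+$ equals $\sqrt d+O(1)$. Theorem 2 gives the first claim.

The infimum is nonincreasing in $K$. At $K=\lceil d^\beta\rceil$ with $\beta>1$, it converges to $\sqrt{\beta/(\beta-1)}$. This limit is strictly decreasing in $\beta$ and equals $\lambda$ at $\beta=\lambda^2/(\lambda^2-1)$. The second claim follows. ∎

### C.6 Proof of Corollary 2

Let $V$ be the point of $P$ nearest to $\rho q_-U$. For every $z$,

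$$
\sup_{u\in\hat f(X)+P}g(z,u)\ge g(z,\hat f(X)+V)\ge g(z,\hat f(X)+\rho q_-U)-\operatorname{dist}(\rho q_-U,P).
$$

Take the infimum over $z$, then take expectations and apply (6). ∎

### C.7 Proof of Theorem 3

For a nonempty closed convex set $A$, separation gives $\inf_{|z|\le1}\sup_{u\in A}z^\top u=-\operatorname{dist}(0,A)$. Since $-\hat f(X)$ is distributed as $\tau G$,

$$
\Gamma(P)=\mathbb E\operatorname{dist}(\tau G,P).
$$

**Part (i).** A valid set has $\gamma(P)\ge1/2$. By (F3),

$$
\Gamma(P)\le(\tau-1)\mathbb E|G|+\mathbb E\operatorname{dist}(G,P)\le(\tau-1)\sqrt d+\sqrt{2\log2}.
$$

The valid ball $q(1-\alpha)B$ has gain at least $\tau\mathbb E|G|-q(1-\alpha)=(\tau-1)\sqrt d-O(1)$.

**Part (ii).** Here $\rho\to\rho_\beta:=\sqrt{\beta/(\beta-1)}<\tau$, and $q_\pm=\sqrt d+O(1)$. Write $G=|G|U$. By (3) and (6), uniformly over valid $P\in\mathcal P_K$,

$$
\Gamma(P)\le\mathbb E\bigl|\tau|G|-\rho q_-\bigr|+\mathbb E\operatorname{dist}(\rho q_-U,P)\le(\tau-\rho_\beta+o(1))\sqrt d .
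$$

The polyhedron of Proposition 1(ii) has gain at least $\tau\mathbb E|G|-\bar\rho\,q_+=(\tau-\rho_\beta-o(1))\sqrt d$.

**Part (iii).** Apply Theorem 1 with $L=1$ and $t=1/\tau$, so that $1-t^2=1/\beta_\tau$. Its hypothesis holds for large $K$. By (F3), every valid $P\in\mathcal P_K$ satisfies

$$
\Gamma(P)=\tau\,\mathbb E\operatorname{dist}(G,tP)\le C\tau K^{1/(2\beta_\tau)}\ell^{3/4}=d^{\beta/(2\beta_\tau)+o(1)}.
$$

For the matching lower bound, fix $\beta'>\beta_\tau$ and let $d'=\lfloor K^{1/\beta'}\rfloor$. Then $d'\to\infty$ and $\lceil(d')^{\beta'}\rceil\le K$. Since $\beta<\beta'$, we also have $d'\le d$ for large $d$.

If $P_0\subseteq\mathbb R^{d'}$ is valid in dimension $d'$, then $P_0\times\mathbb R^{d-d'}$ is valid in dimension $d$, with the same number of hyperplanes and the same gain. Part (ii), applied in dimension $d'$, therefore gives

$$
\Gamma_K(d)\ge(\tau-\rho_{\beta'}-o(1))\sqrt{d'}=d^{\beta/(2\beta')+o(1)}.
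$$

Letting $\beta'$ decrease to $\beta_\tau$ completes the proof. ∎
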